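# Changing the Baseline: Safe Hand-over between Communication Schedules in Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several control loops share $m$ interchangeable channels, and loop $i$ must be connected at least once every $\alpha_i$ steps. We ask whether a network running one feasible cyclic schedule can move to another without missing a deadline. Let $\rho=\sum_i 1/\alpha_i$. The move is always possible if $\rho<m/2$. It can be impossible at $\rho=0.95m$, for every $m$ and arbitrarily large $\alpha_i$: a network may have loss-tolerant schedules and be unable to reach any of them. Temporarily borrowing $\lceil\ln m\rceil+4$ channels always suffices, and one channel suffices if all $\alpha_i\ge 4m+2$. With $\lceil\ln m\rceil+4$ borrowed channels and $\rho\le0.95m$, the worst-case duration is of order $\alpha_{\max}\log m$ as $m$ grows.

## I. Introduction

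The pinwheel problem asks for a sequence in which each symbol recurs within a prescribed distance [1]. Its multi-channel version is the windows scheduling problem [2]. Density conditions for the existence of a schedule are now well developed. On one channel, density $5/6$ suffices [3], and so does $1-O(\log^3 a/a)$ if all distances are at least $a$ [4]. An instance of large density $\rho$ fits on $\rho+O(\ln\rho)$ channels [2]. Thus networks with long deadlines or many channels can be scheduled at almost full load.

Bahraini, Zanon, Falcone and Colombo [5] use these problems to enforce state constraints in networked control systems. Reachability analysis gives each agent a *safe time interval*, and a cyclic *baseline schedule* is computed offline. Their online scheduler then jumps among the rotations of this baseline. Packet losses are absorbed by retransmission, provided that the baseline has enough margin.

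In this design the baseline is chosen once. We ask whether the choice can be revised. If the link deteriorates, for example, one would like to move to a baseline with more margin. The plants cannot be paused, so every deadline must also be met during the move.

Related transitions are studied in real-time systems, through mode-change protocols [6] and searches for switching points that preserve data freshness [7]. Farach-Colton et al. [8] maintain tree-structured windows schedules under arrivals and departures. Gąsieniec et al. [9] use the strong components of the pinwheel state graph to decide schedulability. For a move between two *arbitrary* feasible windows schedules, we know of no earlier guarantee beyond running both in parallel, which takes $m$ extra channels.

This paper proves the following.

- There are instances of density $0.95m$, for every $m$ and with arbitrarily long safe time intervals, in which one baseline cannot reach another (Theorem 1). Unlike the schedulability threshold, the hand-over threshold therefore does not approach full load.
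- If $\rho<m/2$, any baseline can reach any other (Theorem 2).
- A hand-over always exists with $\lceil\ln m\rceil+4$ spare channels. If all $\alpha_i\ge4m+2$, the worst-case number of spare channels is exactly one (Theorem 3 and Corollary 2).
- For the instances of Theorem 1, the shortest hand-over with $1\le k\le m/64$ spare channels takes $\Theta(\alpha_{\max}\log(m/k))$ steps in the worst case (Theorem 4).

Section II states the problem and Section III collects the tools. Sections IV and V treat hand-over without and with spare channels. Section VI evaluates the bounds on an example.

## II. Problem statement

### A. Problem Formulation

An instance consists of $m$ channels and $q$ agents with positive integer safe time intervals $\alpha_1,\dots,\alpha_q$. Any agent can use any channel. We write

$$\rho:=\sum_i \frac1{\alpha_i},\qquad A:=\alpha_{\max},$$

so that $q\le\rho A$. Time is indexed by $\mathbb Z$. The interval $(s,t]$ is the set $\{s+1,\dots,t\}$, and $f(s,t]$ is the sum of a sequence $f$ over it. A *slot* is one channel at one step.

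A schedule $\mathbf C$ gives the set $C(t)$ of agents connected at each step. It is *safe* if every agent $i$ appears in any $\alpha_i$ consecutive steps. It is *feasible on $M$ channels* if it is safe and $|C(t)|\le M$ for all $t$. A *baseline* is a periodic schedule feasible on $m$ channels, and its *rotations* are its time shifts. If a baseline exists, then $\rho\le m$.

**Definition 1 (Hand-over).** A hand-over from a baseline $\mathbf C$ to a baseline $\mathbf C'$, with $k$ spare channels and duration $T\ge 0$, is a schedule $\mathbf H$ feasible on $m+k$ channels such that

$$H(t)=C(t)\quad(t\le0),\qquad H(t)=C'(t)\quad(t>T).$$

**Problem 1.** For which $k$ and $T$ are any two baselines of an instance joined by a hand-over?

The definition prescribes the phase of $\mathbf C'$ and the role of every agent in it. Hand-overs can be chained, by delaying the second one by a large common multiple of the periods involved.

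A baseline has *margin* $n$ if it is safe for the intervals $\alpha_i-n$. Suppose that lost steps are retransmitted as in [5], and that at most $n$ of any $A$ consecutive steps are lost. Then any $\alpha_i$ steps execute at least $\alpha_i-n$ consecutive entries of the baseline, so margin $n$ guarantees safety.

### B. Examples

**Example 1 (Integrators).** Let $x_i^+=v_i$ when agent $i$ is connected and $x_i^+=x_i+v_i$ otherwise, with $|v_i|\le1$ and the constraint $|x_i|\le\alpha_i$. Under the disturbance $v_i\equiv1$, the constraints hold exactly when the schedule is safe. For these plants, our impossibility results also apply to schedulers with state feedback.

**Example 2 (General connection patterns).** The model of [5] also allows an arbitrary family of connection patterns. In that generality, low load does not ensure a hand-over. Arrange $2\alpha$ agents with interval $\alpha\ge2$ in an $\alpha\times2$ array, and let the patterns be the rows and the columns. Connecting the two columns once every $\alpha$ steps is safe and uses a fraction $2/\alpha$ of the time. Cycling through the rows is also safe, but this schedule cannot be left: at each step, both agents of one row are due. We therefore keep to the $m$-channel model.

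## III. Mathematical background

### A. Two Integrality Results

The first two lemmas are standard. For results like the second, see [10], [11].

**Lemma 1.** Consider a finite family of nonempty integer intervals, called frames. If every interval $W$ contains at most $m|W|$ frames, then one step can be chosen from each frame so that no step is chosen more than $m$ times.

*Proof.* The union of any subfamily splits into maximal intervals. Applying the hypothesis to each of them gives Hall's condition. ∎

**Lemma 2.** Let $f_p(t)\ge0$, for $t\in(0,T]$ and finitely many indices $p$, satisfy $\sum_pf_p(t)=M\in\mathbb N$ for all $t$. Then there are integers $g_p(t)\ge0$ with $\sum_pg_p(t)=M$ and

$$|g_p(0,t]-f_p(0,t]|<1\qquad\text{for all }p,t.$$

*Proof.* Build a network in which node $t$ supplies $M$ units and has an arc to every node $(p,t)$. Join $(p,t)$ to $(p,t+1)$, or to the sink if $t=T$, by an arc whose flow must lie between $\lfloor f_p(0,t]\rfloor$ and $\lceil f_p(0,t]\rceil$. The numbers $f_p(t)$ define a feasible flow, so an integral one exists. ∎

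### B. From Slot Counts to Agents

Fix baselines $\mathbf C,\mathbf C'$, a positive integer $p$, a duration $T\ge2p$, and a class of $n\ge1$ agents with $\alpha_i\ge p$. Let $D(u)$ be the number of agents of the class that $\mathbf C$ connects in $(0,u]$. Let $D'(u)$ be the number that $\mathbf C'$ connects in $(T-u,T]$.

**Lemma 3.** Give the class $g(t)$ slots at each $t\in(0,T]$, and assume that

$$g(t,t+p]\ge n\qquad(0\le t\le T-p),\tag{1}$$

$$g(0,u]\ge D(u),\qquad g(T-u,T]\ge D'(u)\qquad(1\le u<p).\tag{2}$$

1. If all $\alpha_i=p$ in the class, these slots suffice to take the class safely from $\mathbf C$ to $\mathbf C'$, up to a permutation of its agents in $\mathbf C'$.
2. For any $\alpha_i\ge p$, if the class receives $n-1$ further slots at steps in $[p,T-p]$, it can be taken safely from $\mathbf C$ to $\mathbf C'$ itself.

*Proof.* List the slot times as $t_1\le\dots\le t_L$. By (1),

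$$t_n\le p,\qquad t_{L-n+1}>T-p,\qquad t_{j+n}\le t_j+p\quad(j\le L-n).$$

Split the list into $n$ *tracks* according to $j\bmod n$. Each track has gaps at most $p$.

Let $e_1\le\dots\le e_n$ be the agents' first connection times after $0$ in $\mathbf C$. Then $t_j\le e_j$. This follows from (2) if $e_j<p$, and from $t_n\le p$ otherwise. Each track thus has its own *entry agent*, for which its first slot is early enough.

Reversing time, each track also has its own *exit agent*: the last slot of the track is no earlier than that agent's last connection up to $T$ in $\mathbf C'$. For part 1, let the entry agent use the track and then take the role of the exit agent.

For part 2, take two tracks and a further slot at $t\in[p,T-p]$. Both tracks have a slot up to $t$ and a slot after $t$. Let $\ell\le\ell'$ be their respective last slots up to $t$, and let $r,r'$ be their next slots. Add $t$ to the first track and exchange the parts after $t$. The new gaps satisfy

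$$t-\ell\le r-\ell\le p,\qquad r'-t\le r'-\ell'\le p,\qquad r-\ell'\le r-\ell\le p.$$

This operation exchanges the two exit agents. After at most $n-1$ exchanges, every track has the same entry and exit agent. Assign it to that agent. ∎

## IV. Main Results: hand-over without spare channels

We first construct a baseline from which no schedule with positive margin can be reached. We then give two sufficient conditions for a hand-over and apply the results to online scheduling.

### A. A Locked Baseline

For positive integers $m,N$, let $I_{m,N}$ have $m$ channels and three groups $G_2,G_4,G_5$ of $mN$ agents each, with safe time intervals $2N$, $4N$ and $5N$. Its density is

$$\rho=m\left(\tfrac12+\tfrac14+\tfrac15\right)=0.95\,m.$$

Call $(jN,(j+1)N]$ block $j$. For $j\equiv0,1,2,3\pmod 4$, the *owner* of block $j$ is $G_5,G_2,G_4,G_2$, respectively. A schedule on $m$ channels is *locked* on a block if all $mN$ slots of that block go to its owner.

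Let $\mathbf C^\circ$ connect the agents of the owner in each block, $m$ at a time and in a fixed order. This is a baseline. It results from the usual device of rounding intervals down until they divide one another, here $5N$ to $4N$.

For any schedule, let $a_j,b_j,c_j$ be the numbers of connections of $G_2,G_4,G_5$ in block $j$, divided by $mN$. Define

$$u_n:=c_{4n-3}+c_{4n-2}+c_{4n-1}+b_{4n-1}.$$

This quantity vanishes on $\mathbf C^\circ$. The next lemma limits its growth.

**Lemma 4.** Every schedule for $I_{m,N}$ feasible on $m+k$ channels satisfies

$$u_{n+1}\le2u_n+8k/m.\tag{3}$$

If $k=0$ and $u_n=0$, the schedule is locked on blocks $4n,\dots,4n+3$.

*Proof.* It suffices to treat $n=0$. Put $\xi=k/m$, so that $a_j+b_j+c_j\le1+\xi$. Safety gives

$$a_0+a_1\ge1,\qquad b_{-1}+\dots+b_2\ge1,\qquad c_{-3}+\dots+c_1\ge1.\tag{4}$$

Adding these yields $3\le u_0+2(1+\xi)+b_2$. Hence

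$$b_2\ge1-u_0-2\xi,\qquad a_2+c_2\le u_0+3\xi.$$

Safety also gives $a_1,a_3\ge1-a_2$. Therefore $c_1\le a_2+\xi$ and $b_3+c_3\le a_2+\xi$, and

$$u_1=c_1+c_2+c_3+b_3\le2a_2+c_2+2\xi\le2u_0+8\xi.$$

If $u_0=\xi=0$, these inequalities give $b_2=1$ and then $a_1=a_3=1$. The last inequality in (4) now gives $c_0=1$. ∎

**Theorem 1 (Locking).** Consider the instance $I_{m,N}$.

1. Let a schedule feasible on $m$ channels be locked on all sufficiently early blocks, or on all sufficiently late blocks. Then it is locked on every block, and each agent of $G_2$ is connected exactly every $2N$ steps.
2. Without spare channels, there is no hand-over in either direction between $\mathbf C^\circ$ and a baseline of positive margin.
3. If $N\ge40$, a baseline of margin $2\lfloor N/20\rfloor-2>0$ exists.

*Proof.* If the early blocks are locked, then $u_n=0$ for all sufficiently negative $n$, and Lemma 4 locks every block. The reflection $t\mapsto N+1-t$ maps block $j$ to block $-j$ and preserves feasibility and owners. This settles the case of late blocks.

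In a locked schedule, any $2N$ consecutive steps contain exactly $mN$ connections of $G_2$. They therefore contain exactly one for each of its agents. This proves part 1, and part 2 follows.

For part 3, let $\ell=\lfloor N/20\rfloor-1$ and $N'=N-\ell$, so that $N'\ge0.95N+1$. Give $G_r$ the constant rate $(mN+1)/(rN')$, for $r=2,4,5$. These rates sum to $0.95(mN+1)/N'\le m$. Assign the remaining capacity to an idle index, apply Lemma 2 over $20N'$ steps, and repeat the result periodically.

The totals over one period are integers, so all cumulative errors remain below one. Any $rN'$ consecutive steps thus contain more than $mN-1$ slots of $G_r$, and hence at least $mN$. Assigning them cyclically to its agents gives gaps at most $rN'\le rN-2\ell$. ∎

**Remark 1.** Consider any scheduler that takes over from $\mathbf C^\circ$ and is safe in the absence of losses. As long as no loss occurs, its output is locked. A single lost step in a block of $G_2$ then violates a deadline, however long the scheduler has had to prepare. Had the network started from the baseline of part 3, it would tolerate about $N/10$ consecutive losses.

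### B. Hand-over below Half Load

Define

$$h_i:=\lceil\alpha_i/2\rceil,\qquad \eta:=\sum_i1/h_i\le2\rho.$$

In this subsection we assume $\eta<m$, and put $\Delta:=m-\eta$ and $R:=\lceil q/\Delta\rceil$.

One connection in each of a sequence of adjacent cells of length $h_i$ gives gaps at most $2h_i-1\le\alpha_i$. This is the half-period rule of real-time databases; see [12]. The difficulty is to enter such a system of cells, because an arbitrary baseline may leave many agents with imminent deadlines. We show that every baseline offers a suitable moment.

Suppose that $\mathbf C$ is followed up to time $s$. Let $\tau_i\le s$ be the latest connection of agent $i$, and set

$$d_i:=\tau_i+\alpha_i>s,\qquad e_i:=\max\{s,d_i-h_i\}.$$

The *cells* of agent $i$ are $(e_i+(l-1)h_i,\ e_i+lh_i]$ for $l\ge1$. Its *exit frames* are these cells, with the first one cut down to $(e_i,d_i]$. The cut shortens the cell only if $e_i=s$. One connection in each exit frame continues $\mathbf C$ safely.

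Let $Q(s,t)$ count the exit frames defined at time $s$, over all agents, that lie in $(s,t]$. Call $s$ *good* if $Q(s,t)\le m(t-s)$ for all $t>s$.

**Lemma 5.** If $\eta<m$, every baseline has a good time $s$ with $0\le s<R$.

*Proof.* Otherwise there are times $0=s_0<\dots<s_n$, with $s_n\ge R$, such that

$$Q(s_j,s_{j+1})>m(s_{j+1}-s_j)\qquad(0\le j<n).\tag{5}$$

Fix an agent $i$, and replace each of its frames counted in (5) by the full cell. We claim that these cells are pairwise disjoint.

Cells from the same stage $j$ are disjoint, and cells from later stages lie after $s_{j+1}$. A counted cell of stage $j$ can extend beyond $s_{j+1}$ only if it was shortened. It then equals $(s_j,s_j+h_i]$, and $d_i\le s_{j+1}$. Since $\mathbf C$ is safe, it connects agent $i$ in $(s_j,s_{j+1}]$. At every later stage we therefore have

$$e_i\ge s_j+1+\alpha_i-h_i\ge s_j+h_i,$$

which proves the claim.

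All these cells lie in $(0,s_n+h_i]$, so there are at most $s_n/h_i+1$ of them. Summing (5) gives $ms_n<\eta s_n+q$. Hence $s_n<q/\Delta\le R$, a contradiction. ∎

**Theorem 2 (Half load).** If $\eta<m$, and in particular if $\rho<m/2$, any two baselines are joined by a hand-over without spare channels, of duration

$$T=2A+9\left\lceil\frac{q}{m-\eta}\right\rceil.$$

*Proof.* Choose a good time $s\in[0,R)$ for $\mathbf C$. Apply Lemma 5 also to the reversed baseline $t\mapsto C'(T+1-t)$, and reflect the result. This gives a time $s'\in(T-R,T]$ and *entry frames*, lying up to $s'$, which lead safely into $\mathbf C'$ after $s'$.

For agent $i$, define the junction time

$$z_i:=A+4R+\lceil i/\Delta\rceil\in(A+4R,\ A+5R].$$

It belongs to an uncut exit frame $E_i$ and an uncut entry frame $E_i'$. Keep the exit frames before $E_i$, the *junction frame* $E_i\cap E_i'$, and the entry frames after $E_i'$. These frames are disjoint and lie in $(s,s']$. One connection in each joins $\mathbf C$ up to $s$ safely to $\mathbf C'$ after $s'$.

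It remains to check the hypothesis of Lemma 1 for an interval $W\subseteq(s,s']$. It contains at most $\eta|W|$ frames of full length. Each agent has at most three shorter frames: one containing $s+1$, one containing $z_i$, and one containing $s'$.

- If $|W|\ge3R$, it contains at most $\eta|W|+3q\le m|W|$ frames.
- If $W$ contains neither $s+1$ nor $s'$, its short frames are junction frames. At most $\lceil\Delta|W|\rceil$ agents have $z_i\in W$. The number of frames is therefore less than $m|W|+1$, and so at most $m|W|$.
- If $|W|<3R$ and $s+1\in W$, then $W$ precedes every $z_i$. It contains only exit frames, and the bound holds because $s$ is good. The case $s'\in W$ is symmetric.

Lemma 1 now supplies the connections. ∎

**Remark 2.** If $\rho\le(\frac12-\delta)m$ with $\delta>0$, the duration is at most $2A+9\lceil A/(4\delta)\rceil$, regardless of the numbers of agents and channels.

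### C. Two Distinct Safe Time Intervals

The instance $I_{m,N}$ has three distinct intervals. With two, no load below $m$ can confine the groups to a pattern. The proof uses rounded linear sequences, as does the schedulability result of [13].

**Proposition 1.** Suppose that $\rho<m$ and that the $\alpha_i$ take at most two values. Then any baseline can be handed over to any other without spare channels, up to a permutation of agents with equal intervals.

*Proof.* Let there be $n_1$ agents with interval $p_1$ and $n_2$ with interval $p_2$. If only one value occurs, take $n_2=0$ and $p_2=1$. Call $X:\mathbb Z\to\mathbb Z$ *admissible* if, for all $t$,

$$0\le X(t)-X(t-1)\le m,$$
$$X(t+p_1)-X(t)\ge n_1,\qquad X(t+p_2)-X(t)\le mp_2-n_2.$$

The cumulative counts $X,X'$ of connections of the first class in $\mathbf C,\mathbf C'$ are admissible. So is $\lfloor rt\rfloor$ for any real $r$ between $n_1/p_1$ and $m-n_2/p_2$. Since $\rho<m$, we can choose $r$ different from the mean slopes of $X$ and $X'$.

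Admissibility is preserved by pointwise maxima, pointwise minima and addition of integers. Let $U,V$ be admissible and within bounded distance of lines of different slopes. Take $\max\{U,V-c\}$ if $V$ has the larger slope, and $\min\{U,V+c\}$ otherwise. For a large integer $c$, this function equals $U$ up to any prescribed time and eventually has the increments of $V$.

Pass in this way from $X$ to $\lfloor rt\rfloor$ after time $A$, and much later from $\lfloor rt\rfloor$ to $X'$. Choose $T$ at least $A$ steps after the second passage. Give the resulting increments to the first class and all other slots to the second. Conditions (1) and (2) hold, so part 1 of Lemma 3 applies. ∎

### D. Consequences for Online Scheduling

The waiting times of a baseline are $w_i(\mathbf C):=\min\{t\ge1:i\in C(t)\}-1$. Given deadlines $\gamma_i$ estimated from the plant states, the scheduler of [5] selects the rotation that maximizes the smallest safety residual, $\min_i(\gamma_i-w_i)$.

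Call a baseline $\mathbf U$ *universal* if, for every nonnegative integer vector $\gamma$, its best rotation is as good as the best of all baselines. Taking $\gamma=w(\mathbf C)$ shows that this holds exactly when, for every baseline $\mathbf C$, some rotation of $\mathbf U$ has waiting times at most $w(\mathbf C)$.

**Corollary 1.** If $\rho<m/2$, a universal baseline exists. If $N\ge40$, the instance $I_{m,N}$ has none.

*Proof.* Let $\rho<m/2$. Baselines exist [2], and they have finitely many waiting-time vectors. Choose representatives $\mathbf C^1,\dots,\mathbf C^r$. By Theorem 2, some feasible schedule starts as $\mathbf C^1$, follows each $\mathbf C^l$ for longer than its period plus $A$, and ends as $\mathbf C^1$.

Take a stretch that contains all these visits, begins and ends with $A$ steps of $\mathbf C^1$, and has length divisible by the period of $\mathbf C^1$. Its repetition is a baseline whose rotations realize every waiting-time vector.

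Now suppose that $\mathbf U$ is universal for $I_{m,N}$. Any baseline $\mathbf C$ can be followed safely, from time $1$, by a rotation of $\mathbf U$ with waiting times at most $w(\mathbf C)$. Taking $\mathbf C=\mathbf C^\circ$ shows, by Theorem 1, that some rotation of $\mathbf U$ is locked. Next take $\mathbf C$ of positive margin. After a time shift, the joined schedule is locked on all late blocks. All its gaps for $G_2$ then equal $2N$, which contradicts the positive margin. ∎

The universal baseline constructed here may be very long.

## V. Main Results: hand-over with spare channels

Spare channels supply the additive term in (3), which can then be amplified. We use this mechanism for arbitrary instances. A small share of the traffic is first moved to constant rates, and the capacity it releases is used to move a larger share.

### A. A General Construction

Choose a real number $\sigma\ge1$ and partition the agents into nonempty classes, indexed by distinct positive integers $p\in\mathcal P$, so that $p\le\alpha_i\le\sigma p$ in class $p$. Let $n_p$ be the size of class $p$, and define

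$$\kappa:=(\sigma-1)m+\sum_{p\in\mathcal P}\frac1p.$$

For an integer $k>\kappa$, put $\theta:=m/\rho\ge1$ and $\varepsilon:=(k-\kappa)/(\sigma\rho)$, and let

$$\lambda_0:=0,\qquad\lambda_{j+1}:=\min\{1,\theta\lambda_j+\varepsilon\}.\tag{6}$$

Let $J$ be the first index with $\lambda_J=1$.

**Theorem 3.** If $k>\kappa$, any two baselines are joined by a hand-over with $k$ spare channels and duration $T=(4J+2)A$.

*Proof.* We construct fractional rates, round them, and assign the slots to agents.

*Step 1: accelerate the baseline.* Let $X_p(t)$ count the connections of class $p$ by $\mathbf C$ in $(0,t]$, extended to real $t\ge0$ by linear interpolation. Put

$$x_p(t):=X_p(\sigma t)-X_p(\sigma(t-1)).$$

The interpolated count of agent $i$ grows by at least one on any real interval of length $\alpha_i$, since that growth is a convex combination of two integer-window counts. As $\sigma p\ge\alpha_i$ in class $p$, we obtain

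$$\sum_px_p(t)\le\sigma m,\qquad x_p(t,t+p]\ge n_p,\qquad x_p(0,u]\ge X_p(u).\tag{7}$$

*Step 2: define the rates.* Divide $(0,T]$ into epochs $(jA,(j+1)A]$. In epoch $j$, for $0\le j\le J$, set

$$f_p(t):=(1-\lambda_j)x_p(t)+(\theta\lambda_j+\varepsilon)\frac{n_p}{p}+\frac1p.\tag{8}$$

In the next $2J$ epochs, called the middle, set $f_p(t):=(n_p+1)/p$. In the last $J+1$ epochs, use the reflection of (8) built from $t\mapsto C'(T+1-t)$.

Since $\sum_pn_p/p\le\sigma\rho$, the total rate in (8) is at most

$$(1-\lambda_j)\sigma m+\lambda_j\sigma m+(k-\kappa)+\sum_p\frac1p=m+k.$$

In the middle, the unused capacity at each step is at least

$$m+k-\sigma\rho-\sum_p\frac1p=\sigma\rho(\theta-1+\varepsilon)\ge\frac{\rho}{J}.$$

The last inequality holds because each increment in (6) is at most $\theta-1+\varepsilon$. The middle therefore has total unused capacity at least $2A\rho\ge2q$.

*Step 3: check the windows.* On epochs $j$ and $j+1$, for $j<J$, we have

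$$f_p(t)\ge(1-\lambda_{j+1})x_p(t)+\lambda_{j+1}\frac{n_p}{p}+\frac1p.$$

The reflected bound holds at the other end. On the middle and its two adjacent epochs, $f_p(t)\ge(n_p+1)/p$. A window of $p\le A$ steps meets at most two epochs, so (7) gives

$$f_p(t,t+p]\ge n_p+1\qquad(0\le t\le T-p).\tag{9}$$

*Step 4: round and assign.* Give each class less than one further unit of the unused middle capacity, so that $f_p(0,T]$ becomes an integer. More than $q$ units remain in the middle. Assign all unused capacity to an idle index and apply Lemma 2 with $M=m+k$.

Every interval sum changes by less than two, so (9) implies (1). Prefix sums change by less than one. So do the suffix sums of each class, because its total is an integer and is preserved. Since $\lambda_0=0$, the last inequality in (7) and its reflection imply (2).

Finally, the middle retains at least $q-1\ge\sum_p(n_p-1)$ idle slots. Part 2 of Lemma 3 now applies to every class. ∎

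**Corollary 2.** The following hold for any two baselines of an instance.

1. There is a hand-over with $\lceil\ln m\rceil+4$ spare channels and duration at most $(4m+6)A$. If $\rho\le(1-\delta)m$ with $\delta>0$, its duration is also at most $(10+4\delta^{-1}\ln(m+1))A$.
2. One spare channel suffices if $\alpha_{\min}\ge4m+2$, or if the reciprocals of the *distinct* safe time intervals sum to less than one. Under either hypothesis, one cannot be replaced by zero.

*Proof.* Given $\sigma>1$, form the classes greedily: let $p$ be the smallest unassigned interval, and put all unassigned agents with $\alpha_i\le\sigma p$ in its class. Successive values of $p$ have ratio greater than $\sigma$.

For part 1, take $\sigma=1+1/m$. The indices $p\le m$ contribute at most $1+\ln m$ to $\sum1/p$. The others contribute at most

$$\frac1{m+1}\cdot\frac{\sigma}{\sigma-1}=1.$$

Thus $\kappa\le\ln m+3$ and $\varepsilon\ge1/(m+1)$, which gives $J\le m+1$. If $\rho\le(1-\delta)m$, then $\theta\ge e^\delta$. Since $\lambda_j\ge\min\{1,\varepsilon\theta^{j-1}\}$ for $j\ge1$, we obtain $J\le2+\delta^{-1}\ln(m+1)$.

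For part 2, write $a=\alpha_{\min}$ and take $\sigma=1+1/\sqrt{ma}$. Then

$$\kappa\le(\sigma-1)m+\frac{\sigma}{a(\sigma-1)}=2\sqrt{\frac ma}+\frac1a.$$

This is less than one when $(a-1)^2>4ma$, which holds for $a\ge4m+2$. Under the other hypothesis, take $\sigma=1$. For large $N$, the instance $I_{m,N}$ satisfies both hypotheses, so Theorem 1 rules out zero. ∎

### B. Optimality of the Duration

The recursion (6) grows geometrically below full load and linearly at full load. Both resulting orders of duration can be necessary.

**Theorem 4.** Let $k\ge1$ spare channels be available.

1. In $I_{m,N}$, any two baselines are joined by a hand-over of duration at most $N(30+400\ln(1+m/k))$. Every hand-over from $\mathbf C^\circ$ to its delay by $N$ steps has duration
$$T>4N\left(\log_2\frac mk-5\right).$$
2. For $m\alpha$ agents with a common interval $\alpha\ge2$, any two baselines are joined by a hand-over of duration at most $(4\lceil2m/k\rceil+2)\alpha$. Some pair requires $T\ge m(\alpha-1)/k$.

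*Proof.* For both upper bounds, use Theorem 3 with $\sigma=1$. In part 1, $\kappa=0.95/N$, $\theta=20/19$ and $\varepsilon\ge k/(19m)$. Hence

$$\lambda_j\ge\min\{1,(k/m)(\theta^j-1)\},$$

and $J\le1+20\ln(1+m/k)$. In part 2, $\kappa=1/\alpha\le k/2$, so $J\le\lceil2m/k\rceil$.

For the lower bound in part 1, we have $u_0=0$, and (3) gives $u_n\le8(k/m)(2^n-1)$. Let

$$n=\left\lceil\frac{T+3N}{4N}\right\rceil<\frac{T}{4N}+2.$$

Block $4n-3$ lies after $T$, and the delayed baseline fills it with $G_5$. Thus $u_n\ge1$ and $2^n>m/(8k)$, which gives the bound.

For the lower bound in part 2, give each residue $r\in\{1,\dots,\alpha\}$ modulo $\alpha$ to $m$ agents. Let the target be this baseline delayed by one step, and choose a multiple $L$ of $\alpha$ with $L\ge T+\alpha$.

An agent with $r<\alpha$ has its last nonpositive connection at $r-\alpha$, and is connected at $L-\alpha+r+1\in(T,L]$. These times are $L+1$ apart, so it needs at least $L/\alpha+1$ connections in $(0,L]$. Every other agent needs at least $L/\alpha$. Counting slots gives $mL+m(\alpha-1)\le mL+kT$. ∎

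With $k=\lceil\ln m\rceil+4$, part 1 gives a lower bound of order $A\log m$ as $m\to\infty$. This matches Corollary 2 on the instances with $\rho\le0.95m$.

## VI. Numerical results

The figures in this section are evaluations of the preceding formulas, not simulations.

**Example 3.** Take the plants of Example 1 in the instance $I_{m,100}$. For each channel there are 100 plants with each of the intervals 200, 400 and 500.

The baseline $\mathbf C^\circ$ has gaps 200, 400 and 400, and its margin is zero. Theorem 1 provides a baseline with gaps at most 192, 384 and 480, which tolerates eight lost steps in any 500. Neither can be reached from the other on $m$ channels.

With one spare channel, $\kappa=0.0095$ and all baselines are joined. Table I bounds the shortest hand-over for the worst pair.

**Table I.** Duration bounds for $I_{m,100}$ with one spare channel.

| $m$ | Lower bound (Theorem 4) | $J$ | Upper bound (Theorem 3) |
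|---:|---:|---:|---:|
| 64 | 400 | 29 | 59,000 |
| 256 | 1,200 | 52 | 105,000 |
| 1024 | 2,000 | 78 | 157,000 |

Both bounds grow logarithmically in $m$. Their constants are far apart and have not been optimized.

## VII. Conclusions

A running network may be unable to reach a schedule that its channels could support. At 95% load, a standard baseline can permanently exclude all tolerance to packet loss, even with many channels and long safe time intervals. Below half load, every baseline is reachable, and rotations of one suitable baseline achieve the safety residuals of all baselines. At any load for which baselines exist, logarithmically many spare channels allow every hand-over, and one suffices when $\alpha_{\min}\ge4m+2$.

Two questions remain open. The first is the exact relative load below which no spare channel is ever needed, which we have only placed between $1/2$ and $19/20$. The second is whether a constant number of spare channels suffices for arbitrary safe time intervals.
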